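# Exact Variable Selection in One Stage: What One Covariate at a Time Can Reveal in Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-covariate-at-a-time multiple testing (OCMT) uses later stages to find hidden signals and a final penalized regression to remove pseudo-signals. This paper asks whether either step is necessary in a nonparametric additive model. Suppose that the covariates have compact support, their conditional densities given the other signals are bounded away from zero and infinity, and the error is independent of them. We show that each additive component is then identified by the joint distribution of the dependent variable and that single covariate, whatever the unknown error distribution. With at most $s$ signals, a one-stage procedure estimates all components uniformly, and selects the true model exactly, at the rate
$$\min\left\{\frac{s(\log\log n)^3}{(\log n)^2},\ \frac{\log\log n}{\log n}\right\}.$$
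No moment condition is needed, and every non-signal may be a pseudo-signal. For every $s\ge2$, no one-stage procedure improves on this rate, even if the errors are known to be standard normal. For known ordinary smooth errors we also obtain the optimal rate. It is polynomial, with an exponent that deteriorates with $s$.

*Keywords:* One covariate at a time, hidden signal, pseudo-signal, additive model, deconvolution, minimax rate.

*JEL classification:* C12, C14, C21, C52.

## 1 Introduction

Examining covariates one by one is among the most common ways to reduce dimension in econometrics and statistics. Fan and Lv (2008) rank covariates by their correlations with the dependent variable. Fan, Feng and Song (2011) use marginal spline regressions, and Li, Zhong and Zhu (2012) use distance correlations. These papers assume that every signal has a sufficiently strong marginal association with the dependent variable. Exact selection by marginal regression needs further restrictions on the design and the coefficients; see Genovese et al. (2012) and Kazemitabar, Amini and Talwalkar (2019). The usual remedy is to iterate, conditioning on the variables already chosen, as in Chudik, Kapetanios and Pesaran (2018), Zhang, Jiang and Lan (2018), and Kapetanios, Sarafidis and Ventouri (2026).

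Su, Yang, Zhang and Zhou (2022, SYZZ hereafter) develop the OCMT approach for additive models with covariates in $[0,1]$. Their one-stage procedure misses *hidden signals*, which enter the model but barely affect the conditional mean given that covariate alone. It also keeps *pseudo-signals*, which affect this conditional mean but do not enter the model. SYZZ address the first problem with further stages and the second with an adaptive group Lasso.

We ask whether these two failures belong to the particular statistic or to the one-stage format itself. In a jointly normal linear model they belong to the format, since a signal uncorrelated with the dependent variable is independent of it. In the additive model with compact support the answer is different.

Our contributions are threefold. First, under a conditional density bound and independent errors, the structural component of a covariate is identified without observing any other covariate. One stage therefore suffices both to find all hidden signals and to reject all pseudo-signals.

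Second, we determine the optimal one-stage rate up to constants, for every bound $s\ge 2$ on the number of signals. The lower bound covers every marginal statistic. For fixed $s$ and normal errors, finding a signal of size $\delta$ in one stage takes $\exp\{\Theta(\delta^{-1/2}\log^{3/2}(1/\delta))\}$ observations in the worst case. The multiple-stage procedure of SYZZ needs a number polynomial in $1/\delta$.

Third, for known ordinary smooth errors, such as Laplace errors, we obtain the optimal polynomial rate. It shows that a single stage brings back the curse of dimensionality that additivity is meant to remove.

The closest earlier work concerns frontiers. Ben-Moshe and Genesove (2025) observe that a frontier is identified under endogeneity if zero lies in the conditional support of the deviation from it. They handle noise with panel data and constrain the mass near the frontier in estimation. D'Haultfœuille and Maurel (2013) also obtain identification from extreme outcomes. We use the same support principle, with the omitted signals as the deviation, in a single cross section with unknown noise.

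Endpoints under known noise are studied by Goldenshluger and Tsybakov (2004) and Brunel, Klusowski and Yang (2021). For convex supports and normal noise, the latter obtain an upper bound $\log\log n/\sqrt{\log n}$ and lower bounds $(\log n)^{-2/\tau}$, $\tau<1$. Our problem concerns the difference between the endpoints of two comparable distributions, and our bounds match.

Several of our tools are borrowed. Extrapolating a characteristic function from low frequencies appears in Meister (2007). Cancelling an unknown error distribution by cross-multiplication appears in Gassiat, Le Corff and Lehéricy (2022). Lower bounds by moment matching follow Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and Wu and Yang (2019). The main new ingredients are a sharp stability bound for shifts (Lemma A.2) and the smooth additive models that attain it (Lemma A.3).

Section 2 presents the procedure and its properties. Section 3 establishes the limits of all one-stage procedures, and Section 4 concludes. Appendix A states the technical lemmas, Appendix B proves the main results, and Appendix C proves the lemmas.

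*Notation.* For a function on $[0,1]$, $\|f\|_\infty$ is the supremum norm and $\operatorname{osc}f=\max f-\min f$. For a finite measure, $\mathcal F\pi(t)=\int e^{itr}\pi(dr)$. Convolution is denoted by $*$ and total variation distance by TV. We write $a\asymp b$ if $a/b$ is bounded away from zero and infinity. The positive constants $c$ and $C$ may change between appearances. They do not depend on $s$, except in Section 3.2, Lemma A.5 and their proofs.

## 2 The Model and One-Stage Procedure

### 2.1 The Model

Consider
$$Y=\mu+\sum_{j\in S}f_j^*(X_j)+\varepsilon,\qquad E f_j^*(X_j)=0. \tag{2.1}$$
Here $S\subset\{1,\dots,p_n\}$ indexes the $p^*$ signals, and $f_l^*=0$ for $l\notin S$. The data are the $n\times1$ vectors $\boldsymbol y,\boldsymbol x_1,\dots,\boldsymbol x_{p_n}$.

In the terminology of SYZZ, the *marginal effect* of $X_l$ is $\|f_l^*\|_2=\{Ef_l^*(X_l)^2\}^{1/2}$. Its *net effect* $\theta_l$ is the standard deviation of $E(Y-\varepsilon\mid X_l)$. A hidden signal has $l\in S$ and negligible $\theta_l$, while a pseudo-signal has $l\notin S$ and non-negligible $\theta_l$.

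A selection rule $\hat S=\{l:\widehat{\mathcal J}_l=1\}$ is a *one-stage procedure* if each indicator $\widehat{\mathcal J}_l$ is a function of $(\boldsymbol y,\boldsymbol x_l)$ alone. This function is arbitrary and may depend on $l$.

### 2.2 Basic Assumptions

Fix $B>1$, $L>0$, $B_p>0$ and $d>1$, and put $D=\lceil d\rceil$. Let $\mathcal H^d(L)$ contain the functions on $[0,1]$ whose derivatives of orders $1,\dots,D-1$ are bounded by $L$, the last being Hölder continuous with exponent $d-D+1$ and constant $L$.

**Assumption 1.** The observations are i.i.d., $p^*\le s$, and $2\le s<p_n\le n^{B_p}$.

**Assumption 2.** Each $X_l$ takes values in $[0,1]$. Its conditional density given $(X_j)_{j\in S\setminus\{l\}}$ lies between $1/B$ and $B$.

**Assumption 3.** $f_j^*\in\mathcal H^d(L)$ for $j\in S$, and $\sum_{j\in S}\operatorname{osc}f_j^*\le L$.

**Assumption 4.** $\varepsilon$ is independent of the covariates, and $|Ee^{it\varepsilon}|\ge1/2$ for $|t|\le1/\log n$.

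Assumption 1 lets $s$ vary with $n$ and does not restrict the number of pseudo-signals. For fixed $s$, Assumption 2 amounts to the joint density bounds of Stone (1985), imposed on the signals and one further covariate. It restricts neither the dependence among non-signals nor the smoothness of the design. The bound on the sum in Assumption 3 corresponds to the condition that SYZZ use for diverging $p^*$. The inequality in Assumption 4 holds for every fixed error distribution once $n$ is large.

**Remark 1.** SYZZ assume only marginal density bounds and mean independence of the error. Neither weaker condition would suffice here.

For the first, let $X_1$ be uniform. Let $V$ be independent of $X_1$ and drawn from the equal mixture of the Bernoulli$(1/2)$ and uniform distributions. Then $X_2=(V+X_1)/2$ has density in $[1/2,3/2]$, but $Y=2X_2-X_1+\varepsilon$ is independent of $X_1$.

For the second, let $Y$ be binary with an additive success probability. Then every signal with $\theta_l=0$ is independent of $Y$.

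### 2.3 Identification from a Single Covariate

Collect the omitted signals in
$$R_l=\sum_{j\in S\setminus\{l\}}\{f_j^*(X_j)-\max f_j^*\}\in[-L,0].$$
Then $Y=f_l^*(X_l)+R_l+\varepsilon_l$, where $\varepsilon_l$ is $\varepsilon$ plus a constant. Conditioning on $X_l=x$ reweights the distribution of $R_l$, and it shifts the sum by $f_l^*(x)$. The conditional mean confounds these two effects, but only the shift moves the support.

**Proposition 2.1.** *Consider two models (2.1) that satisfy Assumptions 2 and 3, with errors independent of the covariates. Their signal sets, designs and error distributions may differ. If they give the same distribution to $(Y,X_l)$, then they have the same $f_l^*$.*

In particular, the distribution of $(Y,X_l)$ determines whether $l\in S$.

### 2.4 The Test Statistic and One-Stage Procedure

Divide $[0,1]$ into $m_n=\lfloor n^{1/4}\rfloor+1$ equal intervals $I_1,\dots,I_{m_n}$. Let $n_{lk}$ be the number of observations with $x_{li}\in I_k$. Let $\hat\varphi_{lk}$ be the empirical characteristic function of the corresponding $y_i$, set to zero if $n_{lk}=0$.

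Let $\Pi$ be the set of pairs $(\pi,\pi')$ of probability measures on $[-L,0]$ such that
$$B^{-4}\pi\le\pi'\le B^4\pi,\qquad \pi([-h,0])\ge B^{-2}\Big(\frac h{BLs}\Big)^s\quad\text{for }0<h\le L.$$
These are the candidates for the distributions of $R_l$ in two intervals. With $\mathcal T_n=n^{-1}\mathbb Z\cap[-1/\log n,1/\log n]$, define
$$Q_{lk}(u)=\inf_{(\pi,\pi')\in\Pi}\ \max_{t\in\mathcal T_n}\big|\hat\varphi_{lk}(t)\,\mathcal F\pi(t)-e^{itu}\hat\varphi_{l1}(t)\,\mathcal F\pi'(t)\big|.$$
For each $u$ this is a convex program. In the population, the characteristic function of the error is a common factor of the two terms, so it need not be known.

Let $\hat\Delta_{lk}$ be the smallest minimizer of $Q_{lk}$ over $n^{-1}\mathbb Z\cap[-L,L]$. For a threshold $\varsigma_n$, set
$$\hat f_l(x)=\hat\Delta_{lk}-\sum_{k'}\frac{n_{lk'}}n\hat\Delta_{lk'}\quad(x\in I_k),\qquad \widehat{\mathcal J}_l=\mathbf 1\big(\|\hat f_l\|_\infty>\varsigma_n\big). \tag{2.2}$$

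### 2.5 The Asymptotic Properties of the One-Stage Procedure

Define
$$\delta_n(s)=\min\left\{\frac{s(\log\log n)^3}{(\log n)^2},\ \frac{\log\log n}{\log n}\right\}.$$

**Theorem 2.1.** *Suppose that Assumptions 1–4 hold. There are constants $C_0$, $c$ and $n_0$, depending only on $(B,L,B_p)$, such that for $n\ge n_0$ the following hold together with probability at least $1-\exp(-cn^{1/4})$.*

*(i) $\max_{l\le p_n}\|\hat f_l-f_l^*\|_\infty\le C_0\delta_n(s)$.*

*(ii) If $\varsigma_n\ge C_0\delta_n(s)$, then $\hat S\subset S$.*

*(iii) If in addition $\|f_j^*\|_2>2\varsigma_n$ for all $j\in S$, then $\hat S=S$.*

The theorem places no condition on the net effects. By comparison, the one-stage result of SYZZ assumes that there are no hidden signals, and its bound on the false positive rate includes the share of pseudo-signals among the non-signals.

The rate worsens linearly in $s$ until $s\asymp\log n/(\log\log n)^2$. Beyond that point, additional signals cost nothing.

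## 3 The Limits of One-Stage Procedures

### 3.1 Normal Errors

The next result shows that every factor in $\delta_n(s)$ is necessary, even for the task of telling a signal from an independent noise variable.

**Theorem 3.1.** *There is $c>0$, depending only on $(B,L,d)$, with the following property. For all large $n$ and all $2\le s<p_n\le n^{B_p}$, some model with $N(0,1)$ errors satisfies Assumptions 1–4 and has these features.*

*(i) Every signal has marginal effect at least $c\delta_n(s)$. The non-signals are uniform and independent of each other and of all remaining variables.*

*(ii) $X_1$ is a uniformly distributed signal with $\theta_1=0$.*

*(iii) For $l\notin S$, the TV distance between the distributions of $(\boldsymbol y,\boldsymbol x_1)$ and $(\boldsymbol y,\boldsymbol x_l)$ is at most $n^{-1/3}$.*

*Consequently, every one-stage procedure has $\Pr(\hat S\ne S)\ge(1-n^{-1/3})/2$ in some model with $N(0,1)$ errors that satisfies Assumptions 1–4 and (i).*

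The same two-point comparison shows that the estimation rate in Theorem 2.1(i) is optimal.

The result also covers ranking. Suppose that a rule computes a common score from each $(\boldsymbol y,\boldsymbol x_l)$ and keeps the covariates whose scores reach a data-dependent cutoff, with at most $k$ kept. Up to TV distance $n^{-1/3}$, $\boldsymbol x_1$ is exchangeable with the non-signal columns given $\boldsymbol y$. The rule therefore keeps $X_1$ with probability at most $k/(p_n-p^*+1)+n^{-1/3}$.

**Remark 2.** The gap between one stage and several does not rely on a rough design. Let $K=\lceil3\log n/\log\log n\rceil$ and $\delta=K^{-2D-3}$, and let $e_k$ be the orthonormal Legendre polynomials on $[0,1]$. Take $X_1$ uniform and $Y=\delta X_1+X_2+\varepsilon$ with $N(0,1)$ errors. Given $X_1=x$, let $X_2$ have density
$$\sum_{k=0}^Ke_k(x_2)\int_0^1e_k(r-\delta x)\,dr.$$
For $k\ge1$ the integral is $O(\delta k^{1/2})$, and the first $D$ derivatives of $e_k$ are $O(k^{2D+1/2})$. The density is thus within $O(1/K)$ of $1$ in the $C^D$ norm in $x_2$.

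The first $K$ moments of $\delta X_1+X_2$ given $X_1$ are those of the uniform distribution, so the proof of Theorem 3.1(iii) applies. Yet the design is nearly independent, the net-effect functions are uniformly smooth, and $\delta$ is far above the polynomially small signal strength that the multiple-stage procedure of SYZZ requires.

### 3.2 Ordinary Smooth Errors

Normal errors blur the edge of the support severely. Less smooth errors allow a polynomial rate. In this subsection $s\ge2$ is fixed, $|\mu|\le L$, and signal strength is measured in the supremum norm.

**Assumption 4′.** $\varepsilon$ is independent of the covariates. It has a known bounded density whose characteristic function satisfies $|\varphi_\varepsilon(t)|\ge c(1+t^2)^{-\beta/2}$ for some $\beta>1$.

Put
$$\gamma=2s+2\beta-3+1/d,\qquad\rho_n=(\log n/n)^{1/\gamma}.$$

**Theorem 3.2.** *Consider the models that satisfy Assumptions 1–3 and 4′.*

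*(i) There are a constant $C$ and a one-stage procedure that, with probability tending to one uniformly over these models, selects no non-signal and selects every signal with $\|f_j^*\|_\infty\ge C\rho_n$.*

*(ii) Let $\varphi_\varepsilon(t)=(1+t^2)^{-\beta/2}$. For some $c>0$, every one-stage procedure has $\Pr(\hat S\neq S)\ge1/2-o(1)$ in some such model with $\min_{j\in S}\|f_j^*\|_\infty\ge c\rho_n$.*

For Laplace errors ($\beta=2$) and $d=2$, the exponent $1/\gamma$ is $2/11$ with two signals and $2/23$ with five. The usual exponent for additive regression is $2/5$ in both cases. The loss arises because a shift of size $h$ is visible only when all the other signals are within $h$ of their extremes. This event can have probability of order $h^{s-1}$.

## 4 Conclusion

Under a conditional density bound and independent errors, hidden signals and pseudo-signals can both be classified correctly one covariate at a time. Later stages are therefore unnecessary for identification and consistency. Their value lies in the sample size, which they reduce from exponential to polynomial under normal errors.

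The procedure in (2.2) serves to locate this limit, and its slow rate is a reason to prefer multiple stages in practice. We have not determined the sharp constants, or the optimal rate when an ordinary smooth error distribution is unknown.

## Appendix A. Technical Lemmas

Let $T_K$ be the Chebyshev polynomial, so that $T_K(1+2y^2)=\cosh(2K\operatorname{arsinh}y)$. We use two classical bounds for a polynomial $q$ of degree at most $K$; see DeVore and Lorentz (1993, Chapter 4). First,
$$\text{every coefficient of }q\text{ has modulus at most }3^K\max_{[-1,1]}|q|. \tag{A.1}$$
This follows from Bernstein's ellipse inequality and Cauchy's formula. Second, if the real number $x$ is within distance $h$ of an interval $I$, then
$$|q(x)|\le(K+1)^2\exp\big(2K\sqrt{h/|I|}\big)\frac1{|I|}\int_I|q|. \tag{A.2}$$
This combines the Legendre expansion on $I$ with Chebyshev's growth bound outside $I$.

**Lemma A.1.** *Suppose that Assumptions 2 and 3 hold and $s\ge\max(2,p^*)$. Let $\nu$ be the distribution of $R_l$. Then*
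$$\nu([-h,0])\ge\{h/(BLs)\}^{|S\setminus\{l\}|}\qquad\text{for }0<h\le L.$$
*The distribution of $R_l$ given $X_l=x$, or given that $X_l$ lies in an interval, is between $B^{-2}\nu$ and $B^2\nu$.*

**Lemma A.2.** *Let $K=\lfloor\log n/(30\log\log n)\rfloor$, $\log K\le\Lambda\le K$, and $h=2L(\Lambda/K)^2$. Let $\lambda,\lambda'$ be probability measures on $[-2L,0]$. Suppose that each is at most $B^8$ times the other and gives mass at least $e^{-3\Lambda}$ to $[-h,0]$. If $|v|\le2L$ and*
$$|e^{itv}\mathcal F\lambda(t)-\mathcal F\lambda'(t)|\le n^{-1/5}\qquad\text{for }|t|\le1/\log n,$$
*then $|v|\le C\Lambda/K^2$ for $n\ge n_0$, where $C$ and $n_0$ depend only on $(B,L)$.*

Below, $U$ and the $U_j$ are independent and uniform on $[0,1]$.

**Lemma A.3.** *Fix $\eta>0$. There is $c>0$ such that the following holds for all large $K$ and all $s\ge2$, with $\delta=c\min(K,s\log K)/K^2$. There are functions $g_2,\dots,g_{p^*}\in\mathcal H^d(L)$, with $2\le p^*\le s$, such that $\sum_j\operatorname{osc}g_j\le L/2$ and $\operatorname{Var}g_j(U)\ge\delta^2$. Moreover, $R=\sum_jg_j(U_j)$ has a density and satisfies*
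$$|Eq(R-u)-Eq(R)|\le\eta E|q(R)|\qquad\text{for }|u|\le\delta,\ \deg q\le K. \tag{A.3}$$

**Lemma A.4.** *If a bounded random variable $R$ has a density and satisfies (A.3), there is a Borel function $\zeta$ with $|\zeta|\le2\eta$ such that*
$$E[q(R+u)\{1+\zeta(u,R)\}]=Eq(R)\qquad\text{for }|u|\le\delta,\ \deg q\le K.$$

**Lemma A.5.** *Fix $N\ge1$, $a>0$, $\beta>1$ and $\eta\in(0,1)$. Let $w$ be the density of $a\sum_{j=1}^NU_j$, and let $G$ be the density with characteristic function $(1+t^2)^{-\beta/2}$. For small $\delta$ and $0\le u\le\delta$ there are probability densities $w_u$, jointly measurable in $u$ and their argument, such that $w_0=w$, $|w_u-w|\le\eta w$, and*
$$\int\frac{\{w_u(\cdot-u)*G-w*G\}^2}{w*G}\le C\delta^{2N+2\beta-1}.$$

## Appendix B. Proofs of the Main Results

**Proof of Proposition 2.1.** Write $f=f_l^*$. Let $\pi_x$ be the distribution of $R_l$ given $X_l=x$, and let $\varphi$ be the characteristic function of $\varepsilon_l$. Mark the second model with tildes. For almost every $x$ and all $t$,
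$$e^{itf(x)}\mathcal F\pi_x(t)\varphi(t)=e^{it\tilde f(x)}\mathcal F\tilde\pi_x(t)\tilde\varphi(t).$$
Cross-multiply these identities at $x$ and $x'$, and cancel $\varphi\tilde\varphi$ near $t=0$. This gives
$$e^{it\{f(x)+\tilde f(x')\}}\mathcal F(\pi_x*\tilde\pi_{x'})(t)=e^{it\{f(x')+\tilde f(x)\}}\mathcal F(\pi_{x'}*\tilde\pi_x)(t).$$
Both sides are entire in $t$, so they are the characteristic functions of the same distribution. By Lemma A.1, the largest support point of each convolution is $0$. Hence $f(x)+\tilde f(x')=f(x')+\tilde f(x)$. By continuity $f-\tilde f$ is constant, and centering makes the constant zero. ∎

**Proof of Theorem 2.1.** Fix $l$. Let $x_k$ be the midpoint of $I_k$, let $\pi_k$ be the distribution of $R_l$ given $X_l\in I_k$, and let $\varphi$ be the characteristic function of $\varepsilon_l$.

By Chernoff's bound, $n_{lk}\ge n/(2Bm_n)$ except with probability $\exp(-cn^{3/4})$. Apply Hoeffding's inequality conditionally on the interval memberships, and note that $f_l^*$ varies by at most $L/m_n$ on $I_k$. A union bound gives, with probability at least $1-\exp(-cn^{1/4})$,
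$$\big|\hat\varphi_{lk}(t)-\varphi(t)e^{itf_l^*(x_k)}\mathcal F\pi_k(t)\big|\le Cn^{-1/4},\qquad\Big|\frac1n\sum_if_l^*(x_{li})\Big|\le n^{-1/4} \tag{B.1}$$
for all $l$, $k$ and $t\in\mathcal T_n$. We work on this event.

Put $\Delta=f_l^*(x_k)-f_l^*(x_1)$. Lemma A.1 shows that $(\pi_1,\pi_k)\in\Pi$. Evaluating the criterion at this pair, and at a grid point within $1/n$ of $\Delta$, gives $Q_{lk}(\hat\Delta_{lk})\le Cn^{-1/4}$. Choose $(\pi,\pi')\in\Pi$ attaining $Q_{lk}(\hat\Delta_{lk})$ to within $1/n$, and set
$$\lambda=\pi_k*\pi,\qquad\lambda'=\pi_1*\pi',\qquad v=\Delta-\hat\Delta_{lk}.$$
By (B.1) and $|\varphi|\ge1/2$, we have $|e^{itv}\mathcal F\lambda-\mathcal F\lambda'|\le Cn^{-1/4}$ on $\mathcal T_n$. The left side is Lipschitz in $t$ with a constant depending only on $L$. It is therefore at most $n^{-1/5}$ for all $|t|\le1/\log n$ when $n$ is large. Each of $\lambda,\lambda'$ is at most $B^8$ times the other.

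Take $K$ and $h$ as in Lemma A.2, with $\Lambda=\min(K,3s\log K)$. If $\Lambda=K$, then $h=2L$ and both measures give $[-h,0]$ mass one. Otherwise $h/(2BLs)\ge K^{-3}$ for large $n$, so
$$\lambda([-h,0])\ge\pi_k([-h/2,0])\,\pi([-h/2,0])\ge B^{-4}e^{-2\Lambda}.$$
Both masses then exceed $e^{-3\Lambda}$ for large $n$. Lemma A.2 yields $|v|\le C\Lambda/K^2\le C\delta_n(s)$.

Thus $\hat\Delta_{lk}$ is within $C\delta_n(s)$ of $f_l^*(x)-f_l^*(x_1)$ for all $x\in I_k$. Centering and the second bound in (B.1) prove (i). Parts (ii) and (iii) follow from (i) and $\|f_j^*\|_\infty\ge\|f_j^*\|_2$. ∎

**Proof of Theorem 3.1.** Choose $\eta\in(0,1/4)$ with $(1+2\eta)/(1-2\eta)\le B$, and let $K=\lceil3\log n/\log\log n\rceil$. Take $g_j$, $R$ and $\delta\asymp\delta_n(s)$ from Lemma A.3, and $\zeta$ from Lemma A.4.

Let $X_1$ be uniform. Given $X_1=x$, let $(X_2,\dots,X_{p^*})$ have density
$$1+\zeta\Big(\delta x,\sum_{j\ge2}g_j(x_j)\Big).$$
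This integrates to one by Lemma A.4 with $q=1$. Let the remaining covariates be independent uniform variables, and set
$$Z=\delta X_1+\sum_{j\ge2}g_j(X_j),\qquad Y=Z+\varepsilon.$$
The joint density of the covariates lies in $[1-2\eta,1+2\eta]$. After centering the components, Assumptions 1–4 and part (i) follow.

By Lemma A.4, the first $K$ moments of $Z$ given $X_1=x$ do not depend on $x$. This proves (ii).

Let $b_k(x)$ be the difference between the conditional and unconditional $k$th moments of $Z-\mu$. Then $b_k=0$ for $k\le K$, and $|b_k|\le2L^k$. Let $\phi$ be the standard normal density and $H_k$ the Hermite polynomials, so that $\int H_jH_k\phi=k!\,\mathbf 1(j=k)$. The conditional and unconditional densities of $Y-\mu$ differ by $\phi\sum_kb_kH_k/k!$. By the Cauchy–Schwarz inequality, their $L^1$ distance is at most
$$\Big(\sum_{k>K}4L^{2k}/k!\Big)^{1/2}=n^{-3/2+o(1)}.$$
Averaging over $x$ and summing over the $n$ observations proves (iii).

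Finally, exchange the labels of $X_1$ and a non-signal. The new model satisfies the same assumptions and (i), but $1\notin S$. By (iii), the error probabilities of $\widehat{\mathcal J}_1$ in the two models sum to at least $1-n^{-1/3}$. ∎

**Proof of Theorem 3.2.** (i) Let $h=C_1\rho_n$ and $Z=Y-\varepsilon\in[-2L,2L]$. Divide $[0,1]$ into $m=\lceil C_2h^{-1/d}\rceil$ equal intervals. We choose $C_2$ first and $C_1$ last.

Let $k$ be a smooth probability density supported in $[0,1]$, and let $b=\mathbf 1_{[0,6L]}*h^{-1}k(\cdot/h)$. Then $b\ge0$, $b=0$ on $(-\infty,0]$, and $b=1$ on $[h,6L]$. Write $b(x)=\int e^{itx}\check b(t)dt$, and define the real function
$$g(y)=\int e^{ity}\,\check b(t)/\varphi_\varepsilon(t)\,dt.$$
Since $|\check b(t)|\le C|\mathcal Fk(ht)|/(1+|t|)$, we have
$$Eg(x+\varepsilon)=b(x),\qquad\sup|g|\le Ch^{-\beta},\qquad\int g^2\le Ch^{1-2\beta}.$$

For $r\in h\mathbb Z\cap[-3L,3L]$ and two of the intervals $I,I'$, let
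$$\Gamma_l(r,I,I')=E\big[g(Y-r)\{\mathbf 1(X_l\in I)-B^2\mathbf 1(X_l\in I')\}\big].$$
Its value is unchanged if $g(Y-r)$ is replaced by $b(Z-r)$. Put $\tau=(Bm)^{-1}\{h/(BLs)\}^{s-1}$. Select $X_l$ if the sample version of some $\Gamma_l$ exceeds $\tau/2$.

If $l\notin S$, conditioning on the signals and using Assumption 2 shows that every $\Gamma_l\le0$.

Now let $l\in S$ have $\omega=\operatorname{osc}f_l^*\ge6h$, which holds if $\|f_l^*\|_\infty\ge6h$. On a window of length $(\omega/L)^{1/d}\le 1$ containing $x$, the Taylor polynomial of $f_l^*$ at $x$, of degree $D-1$, has oscillation at most $3\omega$. Markov's inequality for polynomials gives $|f_l^{*\prime}(x)|\le C\omega^{1-1/d}$. For large $C_2$, therefore, $f_l^*$ varies by at most $\omega/4$ on each interval.

Let $I$ and $I'$ contain a maximizer and a minimizer of $f_l^*$, so that $\inf_If_l^*-\sup_{I'}f_l^*\ge3h$. Write $Z=z_0+f_l^*(X_l)+R_l$, and let $r$ be the smallest grid point not below $z_0+\sup_{I'}f_l^*$. Then $b(Z-r)=0$ when $X_l\in I'$. Also $b(Z-r)=1$ when $X_l\in I$ and $R_l\ge-h$. Assumption 2 and Lemma A.1 give $\Gamma_l(r,I,I')\ge\tau$.

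The summands in each sample contrast are bounded by $Ch^{-\beta}$. Their second moments are at most $Ch^{1-2\beta}/m$, because the error density is bounded. Also $h^{-\beta}\tau\le Ch^{1-2\beta}/m$. By Bernstein's inequality, a deviation of $\tau/2$ has probability at most
$$2\exp(-cnh^{2s+2\beta-3}/m)\le2\exp(-cC_1^\gamma\log n).$$
There are polynomially many contrasts, so a large $C_1$ completes the proof.

(ii) Take $\eta$ as in the proof of Theorem 3.1. Apply Lemma A.5 with $N=s-1$, $a=L/(2s)$ and $\delta=c_1\rho_n$. Let $\psi$ be smooth and supported in $(0,1)$, with $0\le\psi\le\max\psi=1$. For small $c_2$ and $m=\lfloor c_2\delta^{-1/d}\rfloor$, the functions $u_k(x)=\delta\psi(mx-k+1)$, $k\le m$, lie in $\mathcal H^d(L)$ and have disjoint supports.

In model $k$, let $X_1$ be uniform. Given $X_1=x$, let $(X_2,\dots,X_s)$ have density $(w_{u_k(x)}/w)(a\sum_{j=2}^sx_j)$. Let the other covariates be independent and uniform, and set
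$$Y=u_k(X_1)+a\sum_{j=2}^sX_j+\varepsilon.$$
The assumptions hold, and every centered signal has supremum norm at least $\delta/2$.

Let $P_k$ be the distribution of $(Y,X_1)$. Let $Q$ be the distribution under which $X_1$ is uniform and $Y$ is independent of it with density $w*G$. Then $dP_k/dQ=1+\ell_k$, where the $\ell_k$ have mean zero and disjoint supports. By Lemma A.5, $E_Q\ell_k^2\le C\delta^{2s+2\beta-3}/m\le C\delta^\gamma$. Hence
$$\chi^2\Big(\frac1m\sum_kP_k^{n},\,Q^{n}\Big)=\frac1{m^2}\sum_k\{(1+E_Q\ell_k^2)^n-1\}\le\frac{n^{Cc_1^\gamma}}m,$$
which tends to zero for small $c_1$.

Exchanging the labels of $X_1$ and a non-signal replaces $\boldsymbol x_1$ by an independent uniform column. This operation preserves $Q^n$ and cannot increase TV distance. The mixtures with $1\in S$ and with $1\notin S$ are therefore within $o(1)$ of each other, which proves the claim. ∎

## Appendix C. Proofs of the Technical Lemmas

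**Proof of Lemma A.1.** Each $f_j^*$ is $L$-Lipschitz, so it is within $h/s$ of its maximum on an interval of length $h/(Ls)\le1/2$. Each signal has conditional density at least $1/B$ given any subset of the other signals. Successive conditioning proves the first claim.

The density of $X_l$, and its conditional density given $R_l$, both lie in $[1/B,B]$. Bayes' formula proves the second claim. ∎

**Proof of Lemma A.2.** By symmetry, assume $v>0$. Let $\sigma$ be $\lambda$ shifted by $v$, minus $\lambda'$. It is supported in $[-2L,2L]$ and has total variation norm at most $2$. Let $M_j$ be its moments, and put $\tau=1/\log n$.

On $[-\tau,\tau]$, the Taylor polynomial of $\mathcal F\sigma$ of degree $4K$ is bounded by $n^{-1/5}+2(2L\tau)^{4K}/(4K)!$. Apply (A.1), and use $(2K)!\le(\log n)^{2K}$. For $j\le2K$ we get
$$|M_j|\le C^K\big\{(\log n)^{4K}n^{-1/5}+(\log n)^{-2K}\big\}=n^{-1/15+o(1)}. \tag{C.1}$$

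Let $q(r)=T_K(1+r/L)^2$. This polynomial is nonnegative, at most $1$ on $[-2L,0]$, and increasing on $[0,\infty)$. Since $\operatorname{arsinh}y\ge0.7y$ on $[0,2]$,
$$q(4h)=\cosh^2\{2K\operatorname{arsinh}(2\Lambda/K)\}\ge e^{5\Lambda}/4.$$

Put $J=\lceil5h/v\rceil$, so that $5h\le Jv\le12L$. For $j\le J$, the polynomial $q_j=q(\cdot+jv)$ has coefficients bounded by $C^K=n^{o(1)}$. By (C.1), $|\int q_j\,d\sigma|\le1$ for large $n$. The numbers $a_j=\int q_j\,d\lambda$ thus satisfy $a_0\le1$ and
$$a_{j+1}\le\int q_j\,d\lambda'+1\le B^8a_j+1.$$
It follows that
$$(B^8+1)^J\ge a_J\ge\lambda([-h,0])\,q(4h)\ge e^{2\Lambda}/4.$$
Since $\Lambda\ge\log K\to\infty$, this forces $h/v\ge c\Lambda$. Hence $v\le C\Lambda/K^2$. ∎

**Proof of Lemma A.3.** Property (A.3) is preserved when $R$ and $\delta$ are multiplied by the same constant. It therefore suffices to bound the first $D$ derivatives of each $g_j$, and the sum of the oscillations, by a constant. Below, $C_1$ is a large constant, $c_1\le1$ is a small constant, and we verify (A.3) for $|u|\le c_1/M$.

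*Case 1: $s\ge3$.* Put
$$N=\min(s-2,\lfloor K/\log K\rfloor),\quad\Lambda=N\log K,\quad M=C_1K^2/\Lambda,\quad z=K^{-1/D}.$$
Then $\Lambda\asymp\min(K,s\log K)$ and $M\ge C_1K$. Let $V_j=\operatorname{logit}\{z+(1-2z)U_j\}$. This is a logistic variable truncated to $[-H,H]$, where $(\log K)/(2D)\le H\le\log K$. Take $p^*=N+2$ and
$$R=U+W/M,\qquad W=V_1+\dots+V_N.$$
As a function of $U_j$, $V_j/M$ has its first $D$ derivatives bounded by $Cz^{-D}/M\le C$. Its variance is at least $M^{-2}$. The oscillations sum to $1+2NH/M\le C$.

The density $w$ of $W$ is symmetric, log-concave and at most $1$. For large $K$,
$$(NH/2)\,w(NH/2)\ge\Pr(W\ge NH/2)\ge\Pr(V_1\ge H/2)^N\ge e^{-NH}.$$
Thus $w(NH/2)\ge e^{-2NH}$. By concavity, $\log w$ is $8$-Lipschitz on $[-NH/4,NH/4]$. Since $Ee^{V_1/2}\le2$, we also have
$$\Pr(|W|\ge NH/8)\le2^{N+1}e^{-NH/16}\le e^{-\Lambda/(40D)}.$$

Let $\chi$ equal $1$ for $|r|\le NH/8$, vanish for $|r|\ge NH/8+1$, and be linear in between. Split
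$$Eq(R-u)-Eq(R)=\int w(r)\,E\{q(U+r/M-u)-q(U+r/M)\}\,dr$$
according to $w=\chi w+(1-\chi)w$.

We have $|(\chi w)(r+Mu)-(\chi w)(r)|\le Cc_1w(r)$. After a change of variable, the first part is at most $Cc_1E|q(R)|$ in absolute value.

With $h=2\Lambda/M$, the second part is at most $2|u|e^{-\Lambda/(40D)}\max_{[-h,1+h]}|q|$. Apply (A.2) on $[r/M,1+r/M]$ with distance $2h$, and average over $r$ with density $w$. This gives
$$\max_{[-h,1+h]}|q|\le(K+1)^2e^{4\Lambda/\sqrt{C_1}}E|q(R)|.$$
The second part is therefore at most
$$C\Lambda\exp\{-\Lambda/(40D)+4\Lambda/\sqrt{C_1}\}\,E|q(R)|.$$
For large $C_1$ the factor tends to zero uniformly in $s$, because $\Lambda\ge\log K$. A small $c_1$ now gives (A.3).

*Case 2: $s=2$.* Here one function must supply both the wide range and the exponential tails. Put
$$M=C_1K^2/\log K,\qquad\xi_0=M^{-1/(2D)},\qquad z=\xi_0^2.$$
With $b=\xi(1-\xi)$, define $F$ by $F(1/2)=0$ and
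$$F'(\xi)=b^{2D-1}+1/(Mb).$$
Let $g_2(x)=F\{z+(1-2z)x\}$ and $R=g_2(U)$. The first $D$ derivatives of $g_2$ are bounded, because $Mz^D=1$. The variance of $R$ is bounded away from zero.

The density of $R$ is symmetric and supported on $[-r_1,r_1]$, where $r_1=F(1-z)$. At $r=F(\xi)$ it equals $w(r)=1/\{(1-2z)F'(\xi)\}$. On this support,
$$|(\log w)'|=|F''|/(F')^2\le2D/(bF')\le2DM,\qquad w(r_1)\le CMz.$$
Write $Eq(R-u)-Eq(R)=\int q(r)\{w(r+u)-w(r)\}dr$. Separating the set where both $r$ and $r+u$ lie in the support gives
$$|Eq(R-u)-Eq(R)|\le(e^{2Dc_1}-1)E|q(R)|+Cz\max_{||r|-r_1|\le1/M}|q(r)|. \tag{C.2}$$
By symmetry it suffices to bound $q$ near $r_1$.

Let $r_0=F(1-\xi_0)$, which is bounded away from zero and infinity by constants depending only on $d$. Integrating $F'$ gives
$$\log(1/\xi_0)\le M(r_1-r_0)\le1+2\log(1/\xi_0).$$
For large $K$, every $r$ with $|r-r_1|\le1/M$ thus lies in $[r_0,\,r_0+2(\log K)/M]$.

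Consider the polynomial of degree $K-1$
$$A(r)=\frac{1-T_K(r/r_0)}{K^2(1-r/r_0)}.$$
It satisfies $A\ge1$ on $[r_0,\infty)$, and $0\le K^2A(r)\le\min\{K^2,2r_0/(r_0-r)\}$ on $[-r_0,r_0]$. We claim that
$$K^2A\le C\xi_0^{-1}(\log K)\,w\qquad\text{on }[-r_0,r_0]. \tag{C.3}$$
To see this, write $r=F(1-y)$, and note that $F'(1-y)\le3y^{2D-1}$ for $\xi_0\le y\le1/2$. There are three ranges.

- If $\xi_0\le y\le2\xi_0$, then $K^2AF'\le CK^2/(M\xi_0)\le C(\log K)/\xi_0$.
- If $2\xi_0\le y\le1/2$, then $r_0-r\ge cy^{2D}$, so $K^2AF'\le C/y\le C/\xi_0$.
- If $y>1/2$, then $K^2A\le2$ and $F'\le3$.

This proves (C.3). Now apply (A.2) to $qA$ on $[-r_0,r_0]$. For $|r-r_1|\le1/M$,
$$|q(r)|\le|q(r)A(r)|\le CK^{4/\sqrt{C_1r_0}}\,\xi_0^{-1}(\log K)\,E|q(R)|.$$
Since $z/\xi_0=\xi_0\le K^{-1/(2D)}$, the last term of (C.2) is $o(1)E|q(R)|$ for large $C_1$. A small $c_1$ again gives (A.3). ∎

**Proof of Lemma A.4.** Let $\mathcal Z\subset\mathbb R^{K+1}$ be the set of vectors $(E[R^kz(R)])_{k=0}^K$ with $|z|\le\eta$. This set is convex, symmetric and, by weak-star compactness, compact. Its support function at the coefficient vector of $q$ is $\eta E|q(R)|$. This is positive for $q\ne0$, so the origin is an interior point.

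By (A.3), the vector $v(u)=(E[(R-u)^k-R^k])_{k=0}^K$ belongs to $\mathcal Z$. Choose a polytope containing $\mathcal Z$ and contained in $2\mathcal Z$. Each of its vertices is represented by a Borel function bounded by $2\eta$. A triangulation expresses $v(u)$ as a convex combination of the vertices with Borel weights. Let $\zeta(u,\cdot)$ be the same combination of the representing functions.

Then $E[q(R)\{1+\zeta(u,R)\}]=Eq(R-u)$ for $\deg q\le K$. Replacing $q$ by $q(\cdot+u)$ proves the lemma. ∎

**Proof of Lemma A.5.** Let $e(r)$ be the distance from $r$ to the complement of $(0,aN)$. On this interval, the formula for a sum of uniform variables gives $w\asymp e^{N-1}$, and $w$ is locally Lipschitz with $|w'|\le Cw/e$.

Put $H=C_1\delta$ with $C_1\ge2$, and $\chi=\min\{1,(e/H-1)_+\}$. Then
$$|(\chi w)(r+u)-(\chi w)(r)|\le C(u/H)\,w(r).$$
Indeed, the left side vanishes unless $e(r)\ge H/2$, and $|(\chi w)'|\le Cw/H$.

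Write $(1-\chi)w=w^-+w^+$ for the parts at the two ends. Each has mass at most $CH^N$. Let $J=\lfloor\beta\rfloor+1$. At each end, let $v_u^\pm$ be supported on the window $\{H\le e\le2H\}$, equal there to the polynomial of degree below $J$ for which
$$\int qv_u^\pm=\int\{q(r-u)-q(r)\}w^\pm(r)\,dr\qquad\text{whenever }\deg q<J.$$
Within distance $2H$ of the window, its first $J$ orthonormal Legendre polynomials are $O(H^{-1/2})$ and their derivatives are $O(H^{-3/2})$. Expanding in this basis gives $|v_u^\pm|\le CuH^{N-2}\le C(u/H)w$ on the window.

For large $C_1$, therefore,
$$w_u=(\chi w)(\cdot+u)+w^-+v_u^-+w^++v_u^+$$
is a probability density with $|w_u-w|\le\eta w$ and $w_0=w$.

The difference $\sigma=w_u(\cdot-u)-w$ is the sum of the two functions $(w^\pm+v_u^\pm)(\cdot-u)-w^\pm$. Each has $L^1$ norm at most $CH^N$, is supported in an interval of length $3H$, and annihilates polynomials of degree below $J$. Taylor's formula gives
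$$|\mathcal F\sigma(z)|\le CH^N\min(1,|Hz|^J)\qquad\text{for }|\operatorname{Im}z|\le1.$$

The density $G$ is that of the difference of two independent Gamma$(\beta/2,1)$ variables. Hence $G(y)e^{\pm3y/4}$ is integrable, and $(w*G)(y)\ge ce^{-3|y|/2}$. Apply Plancherel's identity to $(\sigma*G)(y)e^{\pm3y/4}$, and use $|1+(t\pm3i/4)^2|\ge t^2+7/16$. We obtain
$$\int\frac{(\sigma*G)^2}{w*G}\le CH^{2N}\int\frac{\min\{1,H(1+|t|)\}^{2J}}{(1+|t|)^{2\beta}}\,dt\le CH^{2N+2\beta-1},$$
because $J>\beta>1$. ∎
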